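\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\allowdisplaybreaks

\begin{document}
\title{Deniable Counterfactual Selection With \\ Immutable Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Immutable private counterfactual retrieval (I-PCR) lets a rejected applicant find the nearest accepted sample that leaves a private set of features unchanged. The protocol hides this immutable set, but reapplying with the retrieved sample can expose it. We ask how well the set can be hidden from an institution that knows the original feature vector and sees the chosen counterfactual. We measure the exposure by the largest likelihood ratio $K$ between two immutable sets that differ in one feature and are both compatible with the choice. Suppose that each counterfactual changes at most $s$ features. If the nearest one must be chosen with probability at least $1-\beta$, we show that the least $K$ attainable for all databases is exactly $\max\{s+1,s/\beta\}$. Without this accuracy requirement, and for sets differing in up to $t$ features, the optimum over $m$ adaptive rounds is exactly $\binom{ms+t}{t}$. It is attained by drawing random actionability weights once and reusing them. Finally, for one round without an accuracy requirement, if the user is promised a given family of alternatives, then the optimal $1-1/K$ equals the percolation threshold of that family up to a factor $O(\log 2s)$.
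\end{abstract}

\section{Introduction}
A counterfactual explanation tells a rejected applicant (user) what to change in order to be accepted \cite{wachter}. Which changes are possible varies from person to person \cite{budde}, and these limitations can be more sensitive than the application itself. A bank already knows an applicant's address and working hours. It does not know that the applicant cannot move, or cannot work longer.

Immutable private counterfactual retrieval (I-PCR), introduced in \cite{ipcr} on the basis of \cite{pcr} and developed in \cite{whatif}, protects this information during retrieval. The user obtains the nearest accepted sample that agrees with their feature vector on a private \emph{immutable set}, and no server learns anything about that set. However, the purpose of a counterfactual is to be acted on. Suppose that the nearest accepted sample only requires moving, and the next one requires a large increase in income. If the user returns with the higher income, then the bank knows that the user cannot move. The user can create doubt by sometimes choosing a farther sample, but can never choose one that alters an immutable feature. How much doubt can be created? To our knowledge, this question has not been studied.

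The closest line of work is differentially private \cite{dwork} optimization with private constraints \cite{gupta,munoz}. Reference \cite{munoz} shows that, if the constraints may never be violated, pure differential privacy forces the output to be feasible for every input, and it therefore turns to approximate privacy. In our problem, no output is feasible for every input, since changing a feature proves that it is mutable. We concede this fact and bound all further evidence. Such a definition is in the spirit of one-sided and asymmetric differential privacy \cite{osdp,adp}. Our random weight scheme combines objective perturbation \cite{cms} with the random ordering used in Katona's proof \cite{katona} of the set-pair inequality of Bollob\'as \cite{bollobas}. We also use the skew form of that inequality \cite{frankl} and the fractional expectation-threshold theorem \cite{fknp}.

In this paper, we determine the least worst-case likelihood ratio $K$ when the institution knows the user's feature vector and each counterfactual changes at most $s$ features. The nearest neighbor choice has $K=\infty$. For a single application, we find the exact trade-off between $K$ and the probability of choosing the nearest counterfactual, both for hiding one feature and for hiding a whole immutable set of bounded size. For $m$ applications to an institution that adapts its database, we show that the optimal ratio for one feature, with no accuracy requirement, is $ms+1$, whereas independent repetition gives $(s+1)^m$. With an accuracy requirement, we determine it to within an additive $1$. None of these values depends on the dimension or the database size. Lastly, for a single application with no accuracy requirement, we characterize, up to a factor $O(\log 2s)$, how close to $1$ the ratio can be brought when the user is guaranteed a given family of alternatives.

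\section{System Model}
We follow the notation of \cite{ipcr}. The database $\D$ consists of accepted samples $y_1,\ldots,y_M\in[0:R]^d$. The user has a sample $x\in[0:R]^d\setminus\D$ and an immutable set $\I\subseteq[d]$. The \emph{change set} of $y_i$ is $S_i=\{k: y_i(k)\neq x(k)\}$. We assume that $|S_i|\le s$ for all $i$. This always holds with $s=d$. It holds with a smaller $s$ if the user disregards the samples that need more than $s$ changes. The valid indices and the nearest counterfactual are
\begin{align}
\Theta(\I)&=\{i: S_i\cap\I=\emptyset\},\\
\theta^*(\I)&=\arg\min_{i\in\Theta(\I)}\|y_i-x\|^2 .
\end{align}
All ties are broken in favor of the smaller index. We write $\I+j$ for $\I\cup\{j\}$. A minimizer remains a minimizer when its competitors are removed, hence
\begin{align}\label{stable}
\theta^*(\I)=i,\ j\notin S_i \quad\Longrightarrow\quad \theta^*(\I+j)=i .
\end{align}

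The interaction has $m$ rounds, during which $d$, $R$ and $\I$ are fixed. In each round, the institution specifies a pair $(x,\D)$ as above, as a function of the user's earlier choices. This covers the case in which the last counterfactual becomes the new $x$ and is rejected by an updated model. The user then chooses an index, or $\perp$ if none is valid, and the institution sees the choice. A \emph{scheme} makes this choice from $\I$, the pairs specified so far, and the user's private randomness. We take the institution's strategy to be deterministic, since we can condition on its randomness.

Let $P(\omega|\I)$ be the probability of the sequence of choices $\omega$. We call $\omega$ \emph{compatible} with $\I$ if each of its indices is valid in its round, and $\perp$ occurs only in rounds with $\Theta(\I)=\emptyset$. Let $\omega^*(\I)$ be the sequence obtained by always choosing the nearest counterfactual. For every $\I$, we require
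\begin{align}
[\text{Validity}]\quad & P(\omega|\I)=0 \ \text{ for incompatible }\omega,\label{valid}\\
[\text{Accuracy}]\quad & P(\omega^*(\I)|\I)\ge 1-\beta, \label{acc}
\end{align}
where $\beta\in(0,1]$. Note that $\beta=1$ imposes no accuracy requirement. Further, whenever $|\I\triangle\I'|\le t$ and $\omega$ is compatible with both sets, we require
\begin{align}\label{deny}
[\text{Deniability}]\quad P(\omega|\I')\le K\,P(\omega|\I).
\end{align}
To interpret \eqref{deny} for $t=1$, suppose that the features are immutable independently under the institution's prior, and that $\omega$ contains no $\perp$. By Bayes' rule, for every feature that was never changed, the posterior odds that it is immutable are within a factor $K$ of the prior odds.

A ratio $K$ is \emph{achievable} if, for all $d$ and $R$, some scheme satisfies \eqref{valid}--\eqref{deny} against every strategy of the institution. We denote the infimum of the achievable ratios by $K^*_{m,t}(s,\beta)$. We also consider a known cap $|\I|\le F$, as in the single-phase scheme of \cite{ipcr}. We write $K^*_F(s,\beta)$ for the infimum when $m=1$, only such sets occur, and \eqref{deny} is required for \emph{all} pairs of them. For $m=1$, the choice $\perp$ satisfies \eqref{deny} trivially, so we only need to consider indices.

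\section{Achievable Schemes}
We present three schemes. Each subsection states a result and proves its upper bounds. The lower bounds are proved in Section~\ref{sec:converse}.

\subsection{Recursive Scheme}
\begin{theorem}\label{thm:one}
For all $s,F\ge1$ and $\beta\in(0,1]$,
\begin{align}
K^*_{1,1}(s,\beta)&=\max\left\{s+1,\ \frac{s}{\beta}\right\},\label{exact1}\\
K^*_F(s,\beta)&=\max\left\{B,\ \frac{B-1}{\beta}\right\},\quad B=\binom{s+F}{F}.\label{exactF}
\end{align}
\end{theorem}

Let $K$ be the right hand side of \eqref{exact1}. We define $P(\cdot|\I)$ by downward induction on $|\I|$. If $\Theta(\I)=\emptyset$, every index has probability $0$. Otherwise, with $\theta=\theta^*(\I)$, we set
\begin{align}\label{rec}
P(i|\I)=\frac1K\max_{k\in S_\theta}P(i|\I+k),\qquad i\ne\theta,
\end{align}
and give the remaining probability to $\theta$. Thus, the user imitates only those users who have one more immutable feature in $S_\theta$. We show that this protects every feature.

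\paragraph{Validity and accuracy} Bounding the maximum in \eqref{rec} by a sum, the indices other than $\theta$ receive a total probability of at most $s/K$. Hence,
\begin{align}\label{top}
P(\theta|\I)\ge1-\frac sK\ge\max\left\{1-\beta,\ \frac1K\right\}.
\end{align}
Validity follows by induction, since $\Theta(\I+k)\subseteq\Theta(\I)$.

\paragraph{Deniability} First, we show by downward induction that, for all $i$ and all $j\notin\I$,
\begin{align}\label{up}
P(i|\I+j)\le K\,P(i|\I).
\end{align}
This is trivial if $\Theta(\I)=\emptyset$. For $i=\theta$, it follows from \eqref{top}. For $i\ne\theta$ and $j\in S_\theta$, it follows from \eqref{rec}. In the remaining case, $\theta^*(\I+j)=\theta$ by \eqref{stable}, and the induction hypothesis for the sets $\I+k$ gives
\begin{align}
P(i|\I+j)&=\frac1K\max_{k\in S_\theta}P(i|\I+k+j)\notag\\
&\le\max_{k\in S_\theta}P(i|\I+k)=K\,P(i|\I).
\end{align}

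For the opposite direction, we use an inverse sensitivity in the sense of \cite{asi},
\begin{align}
c(i|\I)=\min\{|J|:\theta^*(\I\cup J)=i\},
\end{align}
which is $\infty$ if there is no such $J$. We claim that
\begin{align}\label{sandwich}
K^{-c(i|\I)-1}\le P(i|\I)\le K^{-c(i|\I)}.
\end{align}
For the left inequality, apply \eqref{up} once for each element of a minimum $J$, and then apply \eqref{top} to $\I\cup J$. The right inequality is trivial if $\Theta(\I)=\emptyset$ or $i=\theta$. Otherwise, it follows by induction from \eqref{rec} and $c(i|\I)\le1+c(i|\I+k)$. Now, if $i\in\Theta(\I+j)$, then \eqref{stable} gives $c(i|\I+j)\le c(i|\I)$. Therefore, \eqref{sandwich} yields $P(i|\I)\le K\,P(i|\I+j)$, which proves the upper bound in \eqref{exact1}.

\paragraph{Hiding the whole set} The skew set-pair theorem \cite{frankl} states the following. If $|X_a|\le s$, $|Y_a|\le F$ and $X_a\cap Y_a=\emptyset$ for $a\in[n]$, and $X_a\cap Y_b\ne\emptyset$ for all $a<b$, then $n\le\binom{s+F}{F}$.

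Let $\Omega$ be the set of indices that equal $\theta^*(\I)$ for some $|\I|\le F$. List $\Omega$ in increasing order of distance, breaking ties by index. Let $X_a$ be the change set of its $a$th member, and let $Y_a$ be an immutable set of size at most $F$ for which that member is the nearest. Then $Y_a$ avoids $X_a$ and meets all earlier change sets, so $|\Omega|\le B$.

Let $K$ be the right hand side of \eqref{exactF}. The user gives probability $1/K$ to every valid member of $\Omega$ other than $\theta^*(\I)$, and the rest to $\theta^*(\I)$. The rest is at least $1-(B-1)/K\ge\max\{1-\beta,1/K\}$. A member of $\Omega$ thus has probability in $[1/K,1]$ whenever it is valid, and the other indices are never chosen. This proves the upper bound in \eqref{exactF}.

\subsection{Random Weight Scheme}
The recursive scheme needs the whole database and covers one round. The next scheme only chooses actionability weights, and it does so without looking at the database.

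\begin{theorem}\label{thm:many}
For all $m,s,t\ge1$,
\begin{align}\label{exactm}
K^*_{m,t}(s,1)=\binom{ms+t}{t},
\end{align}
and one scheme attains this for all $m,s,t$ simultaneously. Moreover, for all $\beta\in(0,1]$,
\begin{align}\label{nearm}
\max\left\{ms+1,\frac{ms}{\beta}\right\}\le K^*_{m,1}(s,\beta)\le 1+\frac{ms}{\beta}.
\end{align}
\end{theorem}

Fix $\lambda\ge0$ and $\Delta>0$, and let $L=R^2d+1$. Before the first round, the user draws independent exponential clocks $T_1,\ldots,T_d$ of rate $1$, and $T_0$ of rate $\lambda$, where $T_0=\infty$ if $\lambda=0$. The user sets
\begin{align}\label{weights}
\tau_k=\lfloor T_k/\Delta\rfloor,\qquad w(k)=L^{-\min\{\tau_k,\tau_0\}}.
\end{align}
In every round, the user chooses the valid index with the least cost $\sum_{k=1}^d w(k)(y_i(k)-x(k))^2$, using the \emph{same} weights. A feature whose clock rings early is thereby treated as nearly immutable.

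\begin{lemma}\label{lem:shift}
Let $\omega$ be compatible with $\I$ and $\I'$, where $|\I'\setminus\I|\le t$. Let $U$ be the union of the change sets chosen in $\omega$, and let $u=|U|$. Then,
\begin{align}\label{ratio}
P(\omega|\I')\le e^{(u+\lambda)\Delta}\prod_{a=1}^t\left(1+\frac{u+\lambda}{a}\right)P(\omega|\I).
\end{align}
\end{lemma}

\begin{IEEEproof}
Fixing $\omega$ fixes the pair $(x,\D)$ of every round. Let $J=\I'\setminus\I$, which is disjoint from $U$. Let $\mathcal{E}$ be the set of clock vectors that produce $\omega$ under the immutable set $\I\cup J=\I\cup\I'$. Clocks that produce $\omega$ under $\I'$ lie in $\mathcal{E}$, because enlarging $\I'$ to $\I\cup\I'$ only removes competitors. Thus,
\begin{align}\label{mono}
P(\omega|\I')\le\Pr(\mathcal{E}).
\end{align}
If $J=\emptyset$, we are done, so assume otherwise. The event $\mathcal{E}$ does not depend on the clocks $T_J=(T_j)_{j\in J}$, since no sample valid for $\I\cup J$ changes a feature of $J$.

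For an integer $n\ge0$, consider adding $n\Delta$ to all clocks in $U\cup\{0\}$. By \eqref{weights}, this multiplies each weight in $U$ by exactly $L^{-n}$, and every other weight by at least $L^{-n}$. Hence, the cost of each sample chosen in $\omega$ is multiplied by exactly $L^{-n}$, and that of each competitor by at least $L^{-n}$. The shift therefore maps $\mathcal{E}$ into itself.

Let $\mathcal{A}_n$ be the event that all clocks in $U\cup\{0\}$ are at least $n\Delta$. By memorylessness, conditioning on $\mathcal{A}_n$ has the same effect on the law of the clocks as this shift. Consequently,
\begin{align}\label{memoryless}
\Pr(\mathcal{E}\cap\mathcal{A}_n)\ge e^{-(u+\lambda)n\Delta}\Pr(\mathcal{E}).
\end{align}

Both events are independent of $T_J$. We condition on $T_J$ and take $n=1+\max_{j\in J}\tau_j$. On $\mathcal{A}_n$, each sample chosen in $\omega$ costs at most $R^2dL^{-n}<L^{1-n}$, whereas any sample that changes a feature of $J$ costs at least $L^{1-n}$. Hence, on $\mathcal{E}\cap\mathcal{A}_n$, the scheme produces $\omega$ under $\I$ as well, where the rounds with $\perp$ agree by compatibility. Since $n\Delta\le\Delta+\max_{j\in J}T_j$, averaging \eqref{memoryless} over $T_J$ gives
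\begin{align}
P(\omega|\I)\ge e^{-(u+\lambda)\Delta}\,\mathbb{E}\big[e^{-(u+\lambda)\max_{j\in J}T_j}\big]\Pr(\mathcal{E}).
\end{align}
The maximum is distributed as a sum of independent exponentials of rates $1,\ldots,|J|$. The expectation is therefore $\prod_{a=1}^{|J|}a/(a+u+\lambda)$. Together with \eqref{mono}, this proves \eqref{ratio}.
\end{IEEEproof}

\paragraph{Accuracy} Let $\lambda>0$, and let $U^*$ be the union of the change sets in $\omega^*(\I)$. This set does not depend on the clocks, and $|U^*|\le ms$. If $T_0<T_k$ for all $k\in U^*$, then every feature of $U^*$ has the least possible weight $L^{-\tau_0}$. In each round along $\omega^*(\I)$, the nearest counterfactual then costs $L^{-\tau_0}$ times its squared distance, and every competitor costs at least $L^{-\tau_0}$ times its own. Thus,
\begin{align}\label{accw}
P(\omega^*(\I)|\I)\ge\frac{\lambda}{ms+\lambda}.
\end{align}

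\paragraph{The limit $\Delta=0$} The clocks are almost surely distinct. Once $\Delta$ is smaller than all gaps between them, the $\tau_k$ are distinct too. Since $L>R^2d$, the costs then order the samples lexicographically. That is, the user goes through the features with $T_k<T_0$ in increasing order of $T_k$, prefers a smaller change in each, and finally compares distances and indices. We call this the scheme with $\Delta=0$. Its probabilities are the limits of those above, so it satisfies \eqref{accw}, and \eqref{ratio} with $\Delta=0$.

As $u\le ms$, taking $\Delta=\lambda=0$ gives the upper bound in \eqref{exactm}. Taking $\Delta=0$ and $\lambda=ms(1-\beta)/\beta$ gives the upper bound in \eqref{nearm}.

\begin{remark}
Lemma~\ref{lem:shift} does not use the assumption $|S_i|\le s$, and \eqref{accw} uses it only for the nearest counterfactuals. Hence, for arbitrary databases and $\Delta=0$, a user who has changed $u$ features in total has a single-feature privacy loss $\ln K$ of at most $\ln(1+u+\lambda)$, regardless of the number of rounds.
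\end{remark}

\subsection{Decoy Scheme}
The lower bound $s+1$ in Theorem~\ref{thm:one} comes from users who have only one valid counterfactual. We now ask which guarantees of choice bring $K$ close to $1$. In Theorem~\ref{thm:rich}, $m=t=1$ and there is no accuracy requirement.

Let $\G$ be a finite nonempty family of nonempty sets of size at most $s$, with union $V$. Given $(x,\D)$, call $\I$ \emph{$\G$-rich} if there is an injection $\phi:V\to[d]\setminus\I$ such that $\phi(G)$ is a change set for every $G\in\G$. Let $K^*(\G)$ be the infimum of the achievable ratios when \eqref{deny} is required only for pairs of $\G$-rich sets, and let $\eta(\G)=1-1/K^*(\G)$.

We use two standard parameters \cite{fknp}. The \emph{threshold} $p_c(\G)$ is the value of $p$ at which a random subset of $V$, containing each element independently with probability $p$, includes a member of $\G$ with probability $1/2$. The \emph{spread} $\kappa(\G)$ is the largest $\kappa$ for which some distribution $\mu$ on $\G$ satisfies
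\begin{align}\label{spread}
\mu(\{G:G\supseteq A\})\le\kappa^{-|A|}\quad\text{for all }A\subseteq V.
\end{align}
By \cite[Theorems 1.1 and 1.6]{fknp}, there is an absolute constant $C$ such that $p_c(\G)\le C\log(2s)/\kappa(\G)$.

\begin{theorem}\label{thm:rich}
For every such family $\G$,
\begin{align}\label{rich}
\frac{1}{e\,\kappa(\G)}\le\eta(\G)\le2p_c(\G)\le\frac{2C\log(2s)}{\kappa(\G)}.
\end{align}
If $\G$ consists of $n$ disjoint $s$-sets, then $\kappa=n^{1/s}$ and $\eta\le2/\kappa$. If $\G$ consists of all sets with one element from each of $s$ disjoint $n$-sets, then $\kappa=n$ and $\eta\ge\frac12\min\{1,\ln(s+1)/\kappa\}$.
\end{theorem}

Thus, neither outer bound in \eqref{rich} can be improved in general by more than a constant factor.

Let $p=p_c(\G)$. The user places each feature in a \emph{decoy set} $J$ independently with probability $1-p$, and chooses $\theta^*(\I\cup J)$. If $\Theta(\I\cup J)=\emptyset$, the user draws $J$ again. (If $\Theta(\I)=\emptyset$, the choice is $\perp$.) Random suppression of this kind is used in \cite{osdp}, and repetition until success is analyzed for private selection in \cite{liu}. We have $P(i|\I)=a(i|\I)/z(\I)$, where
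\begin{align}
a(i|\I)&=\Pr\big(\theta^*(\I\cup J)=i\big),\\
z(\I)&=\Pr\big(\Theta(\I\cup J)\neq\emptyset\big).
\end{align}
Let $\I'=\I+j$ and $i\in\Theta(\I')$. The set $\I'\cup J$ is independent of the event $j\in J$, and it equals $\I\cup J$ on this event. Together with \eqref{stable}, this gives
\begin{align}
(1-p)\,a(i|\I')&\le a(i|\I)\le a(i|\I'),\label{decoya}\\
z(\I')&\le z(\I)\le(1-p)z(\I')+p.\label{decoyz}
\end{align}
If $\I'$ is $\G$-rich, then $z(\I')\ge1/2$, so $z(\I)\le(1+p)z(\I')$. Hence,
\begin{align}
P(i|\I)\le P(i|\I')\le\frac{1+p}{1-p}\,P(i|\I),
\end{align}
and $\eta(\G)\le2p/(1+p)\le2p_c(\G)$.

If all members of $\G$ have size $s$, then \eqref{spread} implies $|\G|\ge\kappa^s$. In both examples, the uniform distribution attains equality, which gives the stated values of $\kappa$. For $n$ disjoint sets, $p_c^s=1-2^{-1/n}\le1/n$, and so $\eta\le2/\kappa$.

\begin{remark}\label{rem:two}
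A variant needs no promise and only two I-PCR calls. Let $\beta<1$ and $p^s=1-\beta$. The user draws $J$ once, chooses $\theta^*(\I\cup J)$ if it exists, and chooses $\theta^*(\I)$ otherwise. Then,
\begin{align}
P(i|\I)=a(i|\I)+(1-z(\I))\,\mathbf{1}[i=\theta^*(\I)].
\end{align}
Since $J$ misses any given change set with probability at least $p^s$, \eqref{acc} holds. For $i\in\Theta(\I')$, neither term decreases when $\I$ is replaced by $\I'$, by \eqref{stable}, \eqref{decoya} and \eqref{decoyz}. If $i\neq\theta^*(\I')$, then \eqref{decoya} gives $P(i|\I)\ge(1-p)P(i|\I')$. If $i=\theta^*(\I')$, it gives $P(i|\I)\ge(1-p)p^s$. As $1-p\ge\beta/s$, this variant achieves $K=s/(\beta(1-\beta))$, which is within a factor $1/(1-\beta)$ of the optimum \eqref{exact1}.
\end{remark}

\section{Converse Bounds}\label{sec:converse}
\subsection{Lower Bounds in Theorems~\ref{thm:one} and~\ref{thm:many}}
Let $d=ms+t$ and $R=2$, and start from $x=0$. The institution maintains a set $E$ of $t$ unchanged features, initially $[t]$. In each round, it adds $s$ previously unused features to $E$. It offers one sample for every $s$-subset of the resulting $s+t$ features, with that subset as its change set. The first sample sets its changed features to $1$, and the others set theirs to $2$, so that the first is strictly the nearest. The user's choice becomes the new $x$, and its change set is removed from $E$.

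If $|\I|\le t$, every round has a valid sample. After $m$ rounds, $E$ is exactly the set of features that were never changed. Therefore, if $|\I|=t$, validity forces $E=\I$. Every sequence produced under such an $\I$ is also compatible with the empty immutable set. Summing \eqref{deny} over these sequences gives
\begin{align}
\Pr(E=A\mid\I=\emptyset)\ge\frac1K
\end{align}
for each of the $\binom{ms+t}{t}$ sets $A\subseteq[d]$ of size $t$. These events are disjoint, and only one of them contains $\omega^*(\emptyset)$. Hence,
\begin{align}
K\ge\binom{ms+t}{t},\qquad \beta K\ge\binom{ms+t}{t}-1.
\end{align}
This proves the lower bounds in \eqref{exact1}, \eqref{exactm} and \eqref{nearm}. Only immutable sets of size at most $t$ were used, so the case $m=1$, $t=F$ proves the lower bound in \eqref{exactF}.

\subsection{Lower Bounds in Theorem~\ref{thm:rich}}
We show that any scheme with ratio $K$ yields a spread distribution on $\G$. Fix an integer $b\ge1$, and replace each element of $V$ by $b$ interchangeable binary features. That is, the features are $V\times[b]$ and $x=0$. For each $G\in\G$ and each map $g:G\to[b]$, the database has a sample, denoted by $(G,g)$, with change set $\{(v,g(v)):v\in G\}$.

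For $f:V\to[b]$, let $\I_f$ consist of all features except $(v,f(v))$, $v\in V$. This set and all its subsets are $\G$-rich. The valid samples under $\I_f$ are $(G,f|_G)$, $G\in\G$. Hence, with $f$ uniform,
\begin{align}
\mu(G)=\mathbb{E}_f\,P\big((G,f|_G)\,\big|\,\I_f\big)
\end{align}
is a distribution on $\G$.

Fix $A\subseteq V$. The set $\I_{f,A}=\I_f\setminus(A\times[b])$ depends only on the values of $f$ outside $A$. It is obtained from $\I_f$ by removing $(b-1)|A|$ features. Applying \eqref{deny} to one removal at a time gives
\begin{align}\label{chain}
P\big((G,f|_G)\,\big|\,\I_f\big)\le K^{(b-1)|A|}P\big((G,f|_G)\,\big|\,\I_{f,A}\big).
\end{align}
Fix $f$ outside $A$, and sum \eqref{chain} over all $G\supseteq A$ and all $b^{|A|}$ choices of $f|_A$. The samples that occur are distinct, so the probabilities on the right add up to at most $1$. Averaging over the values of $f$ outside $A$, we obtain
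\begin{align}
b^{|A|}\,\mu(\{G:G\supseteq A\})\le K^{(b-1)|A|}.
\end{align}
By \eqref{spread}, this means that
\begin{align}\label{kappab}
\kappa(\G)\ge bK^{1-b}\quad\text{for every }b\ge1.
\end{align}

Since $\kappa(\G)$ is finite, $K>1$. Let $\eta=1-1/K$ and $b=\lfloor1/\eta\rfloor$, so that $1/(b+1)<\eta\le1/b$. The function $v\mapsto bv(1-v)^{b-1}$ is increasing on $[0,1/b]$. Therefore,
\begin{align}
\eta\,\kappa(\G)\ge b\eta(1-\eta)^{b-1}\ge\left(\frac{b}{b+1}\right)^b\ge\frac1e,
\end{align}
which proves the first inequality in \eqref{rich}.

For the second example in Theorem~\ref{thm:rich}, take $s+1$ groups of $n$ features. Let the change sets be all sets of $s$ features from $s$ different groups. Every subset of a single group is $\G$-rich. If a whole group is immutable, the user must choose a sample that omits this group. By $n$ applications of \eqref{deny}, a user with $\I=\emptyset$ omits it with probability at least $K^{-n}$. Each sample omits exactly one group, so $K^n\ge s+1$. Hence,
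\begin{align}
\eta(\G)\ge1-(s+1)^{-1/n}\ge\frac12\min\left\{1,\frac{\ln(s+1)}{n}\right\}.
\end{align}
This completes the proofs of all three theorems.

\begin{remark}
If the members of $\G$ have size $s$, then \eqref{kappab} with $b=2$ gives $|\G|\ge(2/K)^s$. Thus, a promise of this form can guarantee a fixed ratio $K<2$ only if it provides exponentially many alternatives in $s$.
\end{remark}

\begin{remark}
Two gaps remain. For $m\ge2$ and $\beta<1$, the bounds in \eqref{nearm} differ by up to $1$. In addition, we do not know whether $\eta(\G)$ is within a constant factor of $p_c(\G)$ for every $\G$.
\end{remark}

\section{Comparison of the Schemes}
We now compare the costs of running the schemes when the database is held by non-colluding servers. In each case, the view of a single server is independent of $\I$ and of the randomness used for the choice. It therefore adds nothing to what $\omega$ reveals.

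\subsection{Communication Cost}
For rational $K$, the probabilities of the recursive scheme have a common denominator that depends only on $K$ and $d$. The servers can then tabulate the chosen index for every $x$, $\I$ and random seed, and the user can fetch one entry by symmetric private information retrieval \cite{spir}. This table is exponentially large in $d$, and we do not claim an efficient implementation.

The random weight scheme needs one call per round to the single-phase I-PCR scheme with actionability in \cite{ipcr}. This uses three servers and $6d+3M$ symbols. The variant in Remark~\ref{rem:two} makes two calls to any I-PCR scheme. For a $\G$-rich user, $n$ parallel calls with independent decoy sets implement the decoy scheme to within total variation distance $2^{-n}$.

\subsection{Field Size}
Decoys only enlarge the immutable set, so they leave the field of the two-phase scheme of \cite{ipcr} unchanged. Random weights require a larger field. For integer weights of at most $L^\ell$, we can give the immutable features the weight $L^{\ell+1}$. All weighted distances are then below $L^{\ell+2}$, so a prime $q>L^{\ell+2}$ suffices.

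The scheme with $\Delta=0$ can be run with $\ell=d$, which costs about as many bits as downloading $\D$. A positive $\Delta$ avoids this. Let $\beta<1$ and $\epsilon>0$, and take $\lambda=ms(1-\beta)/\beta$ and $\Delta=\epsilon/(ms+\lambda)$. By Lemma~\ref{lem:shift} and \eqref{accw}, this scheme satisfies \eqref{acc} and has $K=e^\epsilon(1+ms/\beta)$ for $t=1$. Its scaled weights $L^{\tau_0}w(k)$ are integers of at most $L^{\tau_0}$, and
\begin{align}
\Pr(\tau_0>\ell)\le e^{-\epsilon(1-\beta)\ell}.
\end{align}
Capping $\tau_0$ at $\ell$ thus implements it to within this total variation distance, with symbols of $O(\ell\log L)$ bits. The required $\ell$ does not depend on $d$, $M$, $s$ or $m$. The capped scheme satisfies \eqref{deny} only in this approximate sense.

\section{Numerical Results}
Table~\ref{tab} evaluates the ratios for $s=3$ and $t=1$. In its second column, the user runs an optimal one-round scheme with fresh randomness in each round. The resulting ratio $(s+1)^m$ is attained if the institution repeats the first pair $(x,\D)$ of Section~\ref{sec:converse}. Indeed, a user with $\I=\emptyset$ must then choose uniformly among $s+1$ samples, while a user with one immutable feature has no choice.

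\begin{table}[h]
\centering
\caption{Worst-case likelihood ratios for $s=3$ and $t=1$.}
\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
$m$ & Fresh randomness, $\beta=1$ & $K^*_{m,1}(3,1)$ & $K^*_{m,1}(3,1/2)$\\
\hline
1 & 4 & 4 & 6\\
\hline
2 & 16 & 7 & $[12,13]$\\
\hline
5 & 1024 & 16 & $[30,31]$\\
\hline
10 & 1048576 & 31 & $[60,61]$\\
\hline
\end{tabular}
\end{table}

The difference between the second and third columns is due to consistency. A user who randomizes afresh rarely avoids the same feature many times, so doing so marks that feature as immutable. A user who keeps the same random weights avoids the same features in every round, as a user with more immutable features would.

\end{document}
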